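# The Sharp Sample Complexity of Tree-Guided Logic Aggregation with Rare Binary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The tree-guided feature selection and logic aggregation (TSLA) method of Chen et al. (2022) makes aggregation by "or" a convex problem by expanding each "or" into interactions. Its prediction bound carries a factor $\sqrt{2^k-1}$, where $k$ is the largest number of child nodes. We determine how far this can be improved by tuning the method, even with knowledge of the truth. Consider a perfect $k$-ary tree of depth at least two with $p_0$ leaves, Gaussian noise, and regression functions with bounded aggregated coefficients. For in-sample squared error $\epsilon\le 10^{-4}$ and $\log k\ll\log(p_0^2/\epsilon)\ll k$, the worst-case sample complexity of the best-tuned estimator is
$$\exp\Big\{(\pi+o(1))\sqrt{k\log(p_0^2/\epsilon)}\Big\}.$$
If at most a fixed fraction of each set of siblings can be present together, $\pi$ is replaced by an explicit elliptic integral. The lower bound uses a two-term model, allows arbitrarily rare but dependent features, and holds for all tuning parameters and group weights at once. The upper bound is attained with the aggregation penalty switched off. Consequently, any design-uniform bound that decays polynomially in the sample size needs a prefactor exponential in $k$. The proofs rest on the leading constant in the exponent of the approximate $\ell_1$ norm of "or", which we also determine.

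## 1 Introduction

Diagnoses in electronic health records are binary, rare, and arranged in a hierarchy. A single code is seldom frequent enough for its effect to be estimated, so related codes have to be pooled. Yan and Bien (2021) pool features by summation along a tree, and Manage et al. (2026) give a nonparametric version. For binary features, Chen et al. (2022) argue that the natural pooled feature is the "or" of the codes in a category. Their TSLA method adds all interactions among siblings to the design, so that inclusion–exclusion turns each "or" into a linear constraint. A group penalty encourages these constraints, and an $\ell_1$ penalty selects features.

The expansion has a visible cost. With $n$ observations, $p$ expanded features and noise level $\sigma$, Theorem B.2 of Chen et al. (2022) bounds the mean squared prediction error by a multiple of
$$\sigma\sqrt{2^k-1}\,\sqrt{\log(p\vee n)/n}\;\Omega^*,\tag{1}$$
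where $\Omega^*$ is the penalty evaluated at the truth. Their Corollary B.6 removes the exponential factor for features that are both very rare and independent. It is not clear from these results whether the factor belongs to the analysis, the tuning, or the estimator. One might hope that the tuning is at fault: the group penalty makes an "or" cheap, the $\ell_1$ penalty makes a single code cheap, and a suitable mixture could inherit both properties.

Existing lower bounds do not decide this. Dalalyan et al. (2017) and Zhang et al. (2017) construct designs on which the lasso, and more general separable penalties, cannot beat the slow rate $n^{-1/2}$. Bellec (2018) obtains lower bounds by weighing the bias of a large penalty against the noise admitted by a small one, and we use the same dichotomy. Those results concern polynomial or logarithmic losses. Khardon and Servedio (2005) show that maximum margin classifiers with monomial kernels can fail on very simple targets. That is close to one of the two mechanisms below, but it does not involve an $\ell_1$ penalty or a tree.

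We show that no mixture inherits both properties, and we find the best that a mixture can do. Put $\Lambda=\log(p_0^2/\epsilon)$ with $\epsilon\le10^{-4}$. On a perfect tree of depth at least two, when $\log k\ll\Lambda\ll k$, the logarithm of the worst-case sample size needed for in-sample error $\epsilon$ is asymptotic to $\pi\sqrt{k\Lambda}$. Thus the sample size of order $2^k$ suggested by (1) can be reduced to a subexponential one, but not to a polynomial one. This is a property of the estimator. On our hard example, a lasso on the node-level "or" features needs only $O(\epsilon^{-2}\log p_0)$ observations.

The square root comes from approximate inclusion–exclusion (Linial and Nisan, 1990). The least degree of a polynomial that approximates the "or" of $k$ bits within $\delta$ has order $\sqrt{k\log(1/\delta)}$ (Kahn et al., 1996; Buhrman et al., 1999). What matters for TSLA is the size of the coefficients. Sherstov (2018) constructs approximants with controlled coefficients, and Bogdanov et al. (2019) and Huang and Viola (2019) give trade-offs in the Fourier basis. Chattopadhyay et al. (2025) study the basis of products of $0/1$ variables, which is the relevant one here. These works determine exponents up to constant or logarithmic factors. To our knowledge, the leading constant found below and the link to the risk of TSLA are new. Our proof adapts a known device, in which Chebyshev coefficients are read as the law of a random walk (Sachdeva and Vishnoi, 2014; Bogdanov et al., 2019). We replace the cosine in that device by a Jacobi elliptic function.

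Section 2 sets out the framework, and Section 3 states the results. Section 4 describes the hard design, and Section 5 discusses limitations. The proofs are in the Supplement.

## 2 Logic Aggregation with Arbitrary Tuning

### 2.1 Tree-Guided Features

Consider a rooted tree with $p_0$ leaves in which every internal node has at least two children. Let $C(u)$ be the set of children of $u$, and let $k=\max_u|C(u)|$. The tree is *perfect of depth $h$* if all internal nodes have $k$ children and all leaves have depth $h$. In that case $p_0=k^h$.

For $x\in\{0,1\}^{p_0}$, let $z_u$ be the "or" of the $x_j$ over the leaves $j$ below $u$, with $z_j=x_j$ at a leaf. Call $u$ *active* if $z_u=1$. For nonempty $S\subseteq C(u)$, put $z_S=\prod_{v\in S}z_v$. We use the same symbols for the vectors of values on the $n$ rows of a design, and $\|\cdot\|$ is the Euclidean norm.

The columns of the expanded design $X$ are the $z_S$, $S\in\mathcal S$. Here $\mathcal S$ consists of the singletons $\{j\}$ of leaves, together with the sets $S\subseteq C(u)$ with $|S|\ge2$ whose columns are not zero.

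**Definition.** A design has *load* at most $m$ if, in every row, every node has at most $m$ active children.

The choice $m=k$ places no restriction on the design.

### 2.2 Tree-Guided Penalties

TSLA has a coefficient $\gamma_v=\gamma_{\{v\}}$ for each node $v$, and a coefficient $\gamma_S$ for each $S\in\mathcal S$ with $|S|\ge2$. For $S\in\mathcal S$ with $S\subseteq C(u)$, the regression coefficient is
$$\beta_S=(-1)^{|S|-1}\Big(\gamma_S+\sum_{v=u\text{ or an ancestor of }u}\gamma_v\Big).$$
The coordinates of $\gamma$ are partitioned into groups $g$. The root forms one group, and the sets $S\subseteq C(u)$ form one group for each internal node $u$. We study the fitted vector $\hat f=\hat\mu\mathbf 1+X\hat\beta$ of any minimizer of
$$\frac12\|y-\mu\mathbf 1-X\beta\|^2+\lambda_0\,\Omega_1(\beta)+\sum_g\lambda_g\|\gamma_g\|,\qquad \Omega_1(\beta)=\sum_{S\in\mathcal S}\|z_S\|\,|\beta_S|.\tag{2}$$
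The estimator of Chen et al. (2022), with parameters $(\lambda,\alpha)$ and group weights $w_g$, is the case $\lambda_0=\sqrt n\,\lambda(1-\alpha)$ and $\lambda_g=n\lambda\alpha w_g$. By a *tuning* we mean any choice of nonnegative $\lambda_0$ and $(\lambda_g)$.

### 2.3 Oracle-Tuned Risk

Throughout, $y=f^*+\xi$, where $\xi\sim N(0,I_n)$ is independent of the design. The regression function lies in
$$\mathcal F=\Big\{\mu^*+\sum_u b_uz_u+\sum_{|S|\ge2}b_Sz_S:\ \sum_u|b_u|+\sum_{|S|\ge2}|b_S|\le2\Big\}.$$
By inclusion–exclusion, these are the TSLA models with $\|\gamma^*\|_1\le2$. Define
$$\mathcal R_n=\sup\ \operatorname{median}\Big(\inf_{\text{tunings}}\frac1n\|\hat f-f^*\|^2\Big),\qquad n^*(\epsilon)=\sup\{n:\mathcal R_n>\epsilon\}.$$
The first supremum is over $f^*\in\mathcal F$ and $n$-row designs of load at most $m$. The infimum is taken after the data are seen, so a lower bound on it covers cross validation and every other selection rule.

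## 3 Matching Upper and Lower Bounds

All limits are along sequences with
$$k\to\infty,\qquad m\le k,\qquad m/k\to\rho\in(0,1].\tag{3}$$
The tree, the sample size and the accuracy $\epsilon$ may vary with $k$. We write $a\ll b$ for $a/b\to0$, and put
$$\Lambda=\log\frac{p_0^2}{\epsilon},\qquad \kappa(\rho)=\int_0^\pi\frac{d\theta}{\sqrt{\cos^2\theta+\rho\sin^2\theta}}.$$
In particular, $\kappa(1)=\pi$.

**Theorem 3.1 (lower bound).** *Assume (3). Let the tree be perfect of depth $h\ge2$, let $0<\epsilon\le10^{-3}$ and $9\log k\le\Lambda\ll k$, and let $0<q\le1/2$. There are a function $f^*=z_{u_A}+x_{j_0}$ and a distribution $P_q$ on rows of load at most $m$, neither depending on $n$ or $\epsilon$, with $P_q(x\ne0)=q$ and the following property. Fix $\eta>0$. If the rows are drawn independently from $P_q$ and*
$$\Lambda\le\log(nq)\le(1-\eta)\,\kappa(\rho)\sqrt{m(\Lambda-8\log k)},$$
*then, with probability tending to one, every tuning has $n^{-1}\|\hat f-f^*\|^2>\epsilon q$. The same holds if the intercept is omitted from (2).*

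**Theorem 3.2 (upper bound).** *Assume (3), $0<\epsilon\le1$ and $\Lambda\ll k$. The tree need not be perfect. Take $\lambda_0=2\sqrt{k+\log p_0}$ and all $\lambda_g=0$, and fix $\eta>0$. For all large $k$, if*
$$\log n\ge(1+\eta)\,\kappa(\rho)\sqrt{m\Lambda},$$
*then for every design of load at most $m$ and every $f^*\in\mathcal F$ we have $n^{-1}\|\hat f-f^*\|^2\le\epsilon$ with probability at least $1-3e^{-k}$.*

The two theorems determine the sample complexity.

**Corollary 3.3.** *Assume (3). Let the tree be perfect of depth $h\ge2$, and let $\epsilon\le10^{-4}$ and $10\log k\le\Lambda\ll k$. Then*
$$(1-o(1))\,\kappa(\rho)\sqrt{m(\Lambda-8\log k)}\le\log n^*(\epsilon)\le(1+o(1))\,\kappa(\rho)\sqrt{m\Lambda}.$$
*If also $\Lambda\gg\log k$, then $\log n^*(\epsilon)\sim\kappa(\rho)\sqrt{m\Lambda}$.*

In the last regime, no use of the group penalty improves on the exponent achieved without it. For fixed depth $h\ge5$ and fixed $\epsilon\le10^{-4}$, the corollary gives $n^*(\epsilon)=\exp\{\Theta(\sqrt{k\log k})\}$.

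**Corollary 3.4.** *Assume (3), and let the tree be perfect of fixed depth $h\ge2$. If $\sqrt{k\log k}\ll\log n\ll k$, then*
$$\mathcal R_n=\exp\Big\{-(1+o(1))\frac{(\log n)^2}{\kappa(\rho)^2\,m}\Big\}=n^{-o(1)}.$$
*Consequently, if $\mathcal R_n\le C_kn^{-c}$ for all $n$ and a fixed $c>0$, then $\liminf k^{-1}\log C_k>0$.*

These results bear directly on (1). For the function in Theorem 3.1 we have $\Omega^*\le2$ at $\alpha=1$. Hence the factor $\sqrt{2^k-1}$ cannot be replaced by $e^{o(k)}$, however $\lambda$ is chosen. Moreover, the choice $q=1/k$ meets the rarity assumption of Corollary B.6 of Chen et al. (2022). Their independence assumption therefore cannot be dropped.

Both theorems reduce to one extremal problem. A function $\varphi:\{0,\dots,m\}\to\mathbb R$ has a unique expansion $\varphi(t)=\sum_{j=0}^mc_j\binom tj$. Define
$$\|\varphi\|_{k,m}=\sum_{j=0}^m|c_j|\sqrt{\binom kj\binom mj},$$
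$$W_{k,m}(\delta)=\min\big\{\|\varphi\|_{k,m}:\ \varphi(0)=1,\ |\varphi(t)|\le\delta\text{ for }1\le t\le m\big\}.$$
If $t$ counts the active children of a node, then $1-\varphi(t)$ approximates their "or". The norm $\|\varphi\|_{k,m}$ measures the penalty charged for that approximation.

**Theorem 3.5.** *Assume (3) and $1\ll L\ll k$. Then*
$$\log W_{k,m}(e^{-L})=(1+o(1))\,\kappa(\rho)\sqrt{mL/2}.$$

For $m=k$ this has a direct meaning. Let $\mathrm{wt}_\delta$ be the least sum of absolute coefficients of a polynomial within $\delta\le1/2$ of $x_1\vee\dots\vee x_k$ on $\{0,1\}^k$. Clearly $\mathrm{wt}_\delta\le W_{k,k}(\delta)$. Averaging over permutations and normalizing at zero gives $W_{k,k}(2\delta)\le2(1+\mathrm{wt}_\delta)$. Therefore
$$\log\mathrm{wt}_\delta\sim\pi\sqrt{\tfrac12k\log(1/\delta)}\qquad\text{when }1\ll\log(1/\delta)\ll k.$$

## 4 A Hard Design with Two Risk Factors

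Let $u_A$ be a child of the root. Starting at $u_A$, retain $m$ children of each retained node until depth $h-1$ is reached. Let $U$ be the set of retained nodes at that depth, so that $N=|U|=m^{h-2}$. Let $u_B$ be a node of depth $h-1$ outside the subtree of $u_A$, and let $j_0,j_1$ be two of its children. The truth is
$$f^*=z_{u_A}+x_{j_0},$$
the sum of one aggregated category and one specific code.

Under $P_q$, a row is zero with probability $1-q$. Otherwise it has one of five types, each with probability $q/5$. The active leaves are as follows.

1. One leaf, uniform among the $Nk$ children of the nodes in $U$.
2. A uniformly random $t$-subset of $C(u)$ for each $u\in U$, independently over $u$. The common value $t$ is uniform on $\{1,\dots,m\}$.
3. The leaf $j_0$ alone.
4. The leaf $j_1$ alone.
5. A uniformly random subset of $C(u_B)$ of size $\lfloor m/16\rfloor$.

Types 3 and 4 force the group penalty at $u_B$ to be moderate, since otherwise $j_0$ and $j_1$ would be merged. A row of type 5 has exponentially many interactions that occur in no other row. Spreading a coefficient over them fits the noise at almost no group cost. So the $\ell_1$ penalty has to be substantial.

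That penalty then prices out the exact expansion of $z_{u_A}$, and the estimator must approximate it. Type 1 pins down the average main effect. Type 2 makes the approximation errors of the $N$ categories add up, so that each must be approximated to accuracy about $\sqrt\epsilon/N$. Theorem 3.5 gives the price of that accuracy.

The model itself is easy. There are fewer than $2p_0$ features $z_u$, and $f^*$ has $\ell_1$ norm two in that dictionary. A lasso on these features has error $O(\sqrt{\log p_0/n})$ by the usual slow-rate bound (Bühlmann and van de Geer, 2011, Section 6.2).

## 5 Discussion

We have identified the worst-case statistical cost of encoding "or" by inclusion–exclusion in (2). The obstruction is that the $\ell_1$ penalty acts on $\beta$, where an "or" is expensive, while the group penalty cannot control the noise by itself. This suggests placing the selection penalty on the aggregated features.

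The results are asymptotic in $k$ and concern the worst design. They do not conflict with the good performance that Chen et al. (2022) report on narrow trees. They apply to the in-sample squared error of the penalized fit, and do not cover logistic loss or refitting after thresholding.

Several questions remain. When $\Lambda$ is of order $\log k$, our bounds differ by the term $8\log k$. We have not treated $m\ll k$ or $\Lambda$ of order $k$. In particular, Corollary 3.4 shows that the prefactor in (1) must be exponential but does not identify its base. The sharp sample complexity under independent features is also left open.

---

# Supplement

## A Proofs of the Theoretical Results

### A.1 An Elliptic Change of Variables

Fix a modulus $r\in(0,1)$. Let $\mathrm{sn}$ and $\mathrm{cn}$ be the Jacobi elliptic functions, with quarter periods $K$ and $K'=\kappa(r^2)/2$. The standard identities used below are in Olver et al. (2010, Chapter 22). Put
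$$s(v)=\mathrm{sn}^2v,\qquad \Sigma=\{v:|\operatorname{Im}v|<K'/2\}.$$
In Sections A.1 and A.2, constants $C$ depend only on $r$, $\rho$ and a parameter $\eta$, and may change from line to line.

**Lemma A.1.**

(i) *The function $s$ is holomorphic near $\overline\Sigma$ and maps $\Sigma$ onto the disc $|\zeta|<1/r$. Every even, $2K$-periodic holomorphic function on $\Sigma$ is a holomorphic function of $s$ on that disc.*

(ii) *For real $x$ and $|a|\le K'/2$,*
$$|s(x+ia)|+|1-s(x+ia)|\le1+2a^2+Ca^4,\qquad \operatorname{Re}s(x+ia)\ge s(x)-a^2-Ca^4.$$
*Also, $s(x)\ge x^2/C$ for $|x|\le K$.*

(iii) *If $|\zeta|<1$, then $\zeta=s(v)$ for some $v\in\Sigma$ with $|\operatorname{Im}v|\le|\operatorname{Im}\sqrt\zeta|/(1-|\zeta|)$.*

(iv) *The function $\mathrm{cn}$ is the characteristic function of a symmetric law on the odd multiples of $\pi/(2K)$. This law has variance one and exponentially decaying tails.*

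*Proof.* (i) The function $s$ is even and elliptic of order two, with periods $2K$ and $2iK'$ and poles congruent to $iK'$. It is real on the real axis, and $s(v+iK')s(v)=r^{-2}$. Taking $v=x-iK'/2$ shows that $|s|=1/r$ on the boundary of $\Sigma$. By the maximum principle, $|s|<1/r$ on $\Sigma$, and hence $|s|>1/r$ on $\Sigma+iK'$. Thus $s$ maps $\Sigma$ onto the disc, with fibres $\pm v+2K\mathbb Z$. An even periodic function is constant on these fibres. It therefore descends to the disc, and its singularities at the critical values are removable.

(ii) Since $\mathrm{sn}^2+\mathrm{cn}^2=1$ and $|z|^2=\operatorname{Re}z^2+2(\operatorname{Im}z)^2$,
$$|s|+|1-s|=1+2(\operatorname{Im}\mathrm{sn})^2+2(\operatorname{Im}\mathrm{cn})^2.$$
On the real axis, $(\mathrm{sn}')^2+(\mathrm{cn}')^2=1-r^2s\le1$. Taylor expansion in $a$ gives the first bound. The second follows in the same way from $s''=2-4(1+r^2)s+6r^2s^2\le2$, which holds on the real axis because $0\le s\le1$ there. The last bound holds because the only zero of $\mathrm{sn}$ on $[-K,K]$ is a simple zero at the origin.

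(iii) On the unit disc, $v(z)=\int_0^z\{(1-u^2)(1-r^2u^2)\}^{-1/2}du$ satisfies $\mathrm{sn}\,v(z)=z$. Its image is connected, contains $0$ and avoids the boundary of $\Sigma$, so it lies in $\Sigma$. The function $v$ is real on $(-1,1)$, and $|v'(z)|\le1/(1-|z|^2)$. Integrate along the vertical segment from $\operatorname{Re}\sqrt\zeta$ to $\sqrt\zeta$.

(iv) This follows from $\mathrm{cn}\,v=1-v^2/2+O(v^4)$ and the classical series
$$\mathrm{cn}\,v=\frac{\pi}{Kr}\sum_{j\ge0}\frac{\cos\{(2j+1)\pi v/(2K)\}}{\cosh\{(2j+1)\pi K'/(2K)\}}.\qquad\square$$

For a $2K$-periodic function $H$ we write $H(v)=\sum_\omega\widehat H(\omega)e^{i\omega v}$, with $\omega\in(\pi/K)\mathbb Z$.

### A.2 Proof of Theorem 3.5

Fix $0<r<\sqrt\rho$ and $0<\eta<1/40$. In each half of the proof we first let $k\to\infty$, and then let $\eta\downarrow0$ and $r\uparrow\sqrt\rho$. Note that $L\ll\sqrt{mL}$.

#### Lower bound

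Let $\varphi$ be feasible for $W_{k,m}(e^{-L})$. Put $\ell=\lfloor r^2k\rfloor$, which is at most $m$ for large $k$. With $s=s(v)$, define
$$F(v)=\sum_{t=0}^\ell\varphi(t)\binom\ell ts^t(1-s)^{\ell-t}=\sum_{j=0}^\ell c_j\binom\ell js^j.$$
We have $\binom\ell j\le r^{2j}\binom kj$ and $\binom\ell j\le\binom mj$, so $\binom\ell jr^{-j}\le\{\binom kj\binom mj\}^{1/2}$. Hence $|F|\le\|\varphi\|_{k,m}$ on $\overline\Sigma$. Shifting the contour gives
$$|\widehat F(\omega)|\le\|\varphi\|_{k,m}\,e^{-|\omega|K'/2}.\tag{4}$$
Separating the term $t=0$, write $F=F_0+Q$, where
$$F_0=\mathrm{cn}^{2\ell},\qquad|Q|\le e^{-L}(|s|+|1-s|)^\ell.$$

Put $D=\sqrt{8(1-\eta)\ell L}$ and $a=D/(4\ell)$, so that $a\to0$. The triangle function $\chi(\omega)=(1-|\omega|/(\eta D))_+$ is the characteristic function of a real random variable $Y$. Define the linear functional
$$\mathcal L(H)=\sum_\omega\widehat H(\omega)\,e^{a\omega}\chi(\omega-D)=\mathbb E\big[H(Y-ia)e^{-iDY}\big].$$
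Since $2\ell a^2=(1-\eta)L$, Lemma A.1(ii) gives
$$|\mathcal L(Q)|\le\exp\{-L+\ell(2a^2+Ca^4)\}=e^{-\eta L+o(L)}.$$

By Lemma A.1(iv), $\widehat{F_0}(\omega)=\mathbb P(Z=\omega)$, where $Z$ is a sum of $2\ell$ independent copies of a centered variable with unit variance and exponential tails. Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII) gives $\log\mathbb P(Z>x)\sim-x^2/(4\ell)$ whenever $\sqrt\ell\ll x\ll\ell$. Since $aD=D^2/(4\ell)$,
$$\mathcal L(F_0)\ge\tfrac12e^{aD}\,\mathbb P\{D<Z\le(1+\eta/2)D\}\ge e^{-o(L)}.$$
Therefore $|\mathcal L(F)|\ge e^{-o(L)}$. On the other hand, (4) gives
$$|\mathcal L(F)|\le C\|\varphi\|_{k,m}\exp\{-(1-\eta)D(K'/2-a)\}.$$
It follows that
$$\log\|\varphi\|_{k,m}\ge(1-\eta)^{3/2}\kappa(r^2)\sqrt{\ell L/2}-O(L).$$
As $\ell/m\to r^2/\rho$, this proves the lower bound.

#### Upper bound

Put $\nu=m/(1-\eta)$, $D=\sqrt{8mL/(1-20\eta)}$ and $H(v)=e^{-\nu s(v)}$. By Lemma A.1(ii), $\int_{-K}^Ke^{-\nu s(x)}dx\le C\nu^{-1/2}$. A contour shift and the same lemma then give
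$$|\widehat H(\omega)|\le C\nu^{-1/2}\exp\{\nu(a^2+Ca^4)-a|\omega|\},\qquad0\le a\le K'/2.$$
By Lemma A.1(i), there is a holomorphic function $T$ on $|\zeta|<1/r$ such that
$$T(s(v))=\sum_{|\omega|\le D}\widehat H(\omega)e^{i\omega v}.$$
It is real on $[0,1]$, so its Taylor coefficients are real. Put $R(\zeta)=T(\zeta)-e^{-\nu\zeta}$. If $\zeta=s(v)$ with $v\in\Sigma$ and $b=|\operatorname{Im}v|$, summing the coefficient bounds gives
$$|T(\zeta)|\le C\sqrt L\,e^{bD},\tag{5}$$
$$|R(\zeta)|\le C\exp\{\nu(a^2+Ca^4)-(a-b)D\}\qquad\text{if }b+\nu^{-1/2}\le a\le K'/2.\tag{6}$$

Define $\varphi_1(t)$ for integers $t\ge0$ by
$$\sum_{t\ge0}\varphi_1(t)\frac{(\nu\zeta)^t}{t!}=e^{\nu\zeta}T(\zeta)=1+e^{\nu\zeta}R(\zeta).$$
For $1\le t\le m$, apply Cauchy's formula on the circle $\zeta=(t/\nu)e^{i\theta}$, whose radius is at most $1-\eta$. With Stirling's formula, and for either $V=T$ or $V=R$,
$$|\varphi_1(t)|\le C\sqrt t\int_{-\pi}^\pi e^{-t(1-\cos\theta)}|V(\zeta)|\,d\theta.$$
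Put $d=|\operatorname{Im}\sqrt\zeta|$. Then $(1-\eta)t(1-\cos\theta)=2md^2$, and $\sqrt t\int_{-\pi}^{\pi} e^{-\eta t(1-\cos\theta)}d\theta\le C$. Thus
$$|\varphi_1(t)|\le C\max_{|\zeta|=t/\nu}e^{-2md^2}|V(\zeta)|.\tag{7}$$

*Small $t$.* Let $|\zeta|\le\zeta_0$ for a constant $0<\zeta_0\le\eta/2$. By Lemma A.1(iii), we may take $b\le(1+\eta)d$. Use (6) with
$$a=a_0+\nu^{-1/2},\qquad a_0=\max\{b,D/(2m)\}.$$
If $\zeta_0$ is small and $k$ is large, then $a\le K'/2$ and $\nu(a^2+Ca^4)\le(1+5\eta)ma_0^2+C$. Also, $2md^2\ge2mb^2-4\eta ma_0^2$. Hence
$$e^{-2md^2}|R(\zeta)|\le C\exp\{(1+9\eta)ma_0^2-(a_0-b)D-2mb^2\}.$$
If $b\le D/(2m)$, the exponent is at most $-(1-18\eta)D^2/(8m)$, because $bD-2mb^2\le D^2/(8m)$. Otherwise it equals $-(1-9\eta)mb^2$, which is smaller than that bound. In both cases it is at most $-(1+2\eta)L$. By (7) and $\varphi_1(0)=1+R(0)$,
$$|\varphi_1(t)-\mathbb 1\{t=0\}|\le Ce^{-(1+2\eta)L},\qquad0\le t\le\zeta_0\nu.\tag{8}$$

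*Large $t$.* For $|\zeta|\le1-\eta$, we may take $b\le d/\eta$. Then (5) and (7) give
$$|\varphi_1(t)|\le C\sqrt L\,e^{D^2/(8m\eta^2)}\le e^{C_1L},\qquad1\le t\le m,$$
for a constant $C_1$. Put $J=2(C_1+2)L/\zeta_0$, so that $J\ll\nu$, and define
$$\varphi(t)=(1+J/\nu)^{-t}\,\varphi_1(t)/\varphi_1(0).$$
For $t>\zeta_0\nu$, the first factor is at most $e^{-(C_1+2)L}$. Together with (8), this shows that $\varphi$ is feasible for $W_{k,m}(e^{-L})$ when $k$ is large.

*The norm of $\varphi$.* Put $\tau=\nu+J\ge m$. The coefficients in $\varphi(t)=\sum_jc_j\binom tj$ satisfy
$$\sum_jc_j\frac{(\tau\zeta)^j}{j!}=e^{-\tau\zeta}\sum_t\varphi(t)\frac{(\tau\zeta)^t}{t!}=\frac{e^{-J\zeta}T(\zeta)}{\varphi_1(0)}.$$
Cauchy's estimate on $|\zeta|<1/r$ and (5) give
$$|c_j|\le C\sqrt L\,e^{J/r+DK'/2}\,j!\,(r/m)^j.$$
Now $\{\binom kj\binom mj\}^{1/2}\le(km)^{j/2}/j!$, and $r\sqrt{k/m}\to r/\sqrt\rho<1$. Summing a geometric series yields
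$$\log\|\varphi\|_{k,m}\le DK'/2+O(L)=(1-20\eta)^{-1/2}\kappa(r^2)\sqrt{mL/2}+O(L).$$
This proves the upper bound. $\square$

### A.3 Proof of Theorem 3.1

Use the construction of Section 4. Put $M=nq$ and $\ell=\lfloor m/16\rfloor$. The hypotheses give $M\ge p_0^2/\epsilon$ and $\log M\ll k$.

#### Step 0: a good event

Let $n_t$ be the number of type 2 rows with value $t$. For $u\in U$ and nonempty $S\subseteq C(u)$, let $\hat\pi_t(S)$ be the fraction of those rows with $z_S=1$. Its conditional mean is
$$\pi_t(S)=\binom t{|S|}\Big/\binom k{|S|}.$$
Let $\xi_+$ be the vector $\xi$ with its entries on the zero rows replaced by zero. With probability tending to one, all of the following hold.

- **(a)** There are at least $n/3$ zero rows and at most $2M$ nonzero rows. Each of the $Nk$ patterns of type 1 occurs at least $M/(6Nk)$ times. Each $n_t$ is at least $M/(6k)$. Each of types 3, 4 and 5 occurs at least $M/6$ times.
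- **(b)** For all $t$ and $S$ as above, $|\sqrt{\hat\pi_t(S)}-\sqrt{\pi_t(S)}|\le\sqrt{k/n_t}$.
- **(c)** Any two rows of type 5 share fewer than $\ell/2$ active leaves.
- **(d)** $\|\xi_+\|\le2\sqrt M$ and $|\langle\xi,f^*\rangle|\le M\sqrt\epsilon$. The root mean square of $\xi$ on the type 5 rows is at least $0.8$.

Part (a) follows from Chernoff's bound. There are $O(p_0)$ counts, and each has mean at least $p_0/5$.

For (b), condition on the $n_t$. Chernoff's bound and the inequality $\mathrm{KL}(\pi'\|\pi)\ge(\sqrt{\pi'}-\sqrt\pi)^2$ for Bernoulli laws bound each failure probability by $2e^{-k}$. The union bound is $2mN2^ke^{-k}\to0$.

For (c), a given pair fails with probability at most $2^\ell(\ell/k)^{\ell/2}\le2^{-\ell}$, and $M^22^{-\ell}\to0$.

Part (d) follows from the law of large numbers and the Gaussian tail bound. Here $\|f^*\|^2\le2M$, because $f^*\in\{0,1\}$ on the support of $P_q$, and $M\epsilon\to\infty$.

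The rest of the proof is deterministic. Assume (a)–(d), and suppose that some tuning has
$$\|\Delta\|^2\le\epsilon M,\qquad\Delta=\hat f-f^*.\tag{9}$$
We derive a contradiction for large $k$. We will use $\sqrt{6\epsilon}\le0.08$ several times.

#### Step 1: the penalty is small

The zero rows give $\|\hat\mu\mathbf 1\|^2\le3\epsilon M$. Hence $|\hat\mu|\le0.04$ and $\|\Delta-\hat\mu\mathbf 1\|\le3\sqrt{\epsilon M}$. If the intercept is omitted, these bounds hold with $\hat\mu=0$.

The objective (2) is stationary under rescaling of $\hat\gamma$, and $X\hat\beta$ vanishes on the zero rows. Therefore
$$\begin{aligned}\lambda_0\Omega_1(\hat\beta)+\sum_g\lambda_g\|\hat\gamma_g\|&=\langle y-\hat f,X\hat\beta\rangle=\langle\xi_+-\Delta,\ f^*+\Delta-\hat\mu\mathbf 1\rangle\\&\le(1+6+\sqrt2+3\sqrt\epsilon)M\sqrt\epsilon\le9M\sqrt\epsilon.\end{aligned}\tag{10}$$

#### Step 2: the selection parameter is large

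Let $B$ denote the group attached to $u_B$. The fitted values on types 3 and 4 differ by $\hat\gamma_{j_0}-\hat\gamma_{j_1}$, while the true values differ by one. By (a) and (9),
$$\hat\gamma_{j_0}-\hat\gamma_{j_1}\ge1-2\sqrt{6\epsilon}\ge0.8.$$
Thus $\|\hat\gamma_B\|\ge1/2$, and (10) gives $\lambda_B\le M$.

By (a), (d) and (9), some row $i$ of type 5 has $|y_i-\hat f_i|\ge0.8-\sqrt{6\epsilon}\ge0.7$. Let $\mathcal P$ be the family of subsets of its active leaves that have size at least $\ell/2$. Then $|\mathcal P|\ge2^{\ell-1}$. By (c), $z_S$ is the $i$th coordinate vector for each $S\in\mathcal P$.

For real $\theta$, add $(-1)^{|S|-1}\theta/|\mathcal P|$ to each $\hat\gamma_S$ with $S\in\mathcal P$. This changes $\hat f_i$ by $\theta$ and leaves the other fitted values unchanged. It raises the penalty by at most $|\theta|(\lambda_0+\lambda_B|\mathcal P|^{-1/2})$. Optimality as $\theta\to0$ implies
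$$0.7\le\lambda_0+M2^{-(\ell-1)/2}.$$
So $\lambda_0\ge1/2$ for large $k$, and (10) yields
$$\Omega_1(\hat\beta)\le18M\sqrt\epsilon.\tag{11}$$

#### Step 3: the fit contains an accurate approximation of "or"

We symmetrize in the manner of Minsky and Papert (1969), keeping track of the sampling error. Let $\mathcal S_U$ consist of the $S\in\mathcal S$ contained in $C(u)$ for some $u\in U$. Each such $S$ has $|S|\le m$ and $\|z_S\|\ge1$. Define
$$G(t)=\frac1N\sum_{S\in\mathcal S_U}\hat\beta_S\,\pi_t(S),\qquad0\le t\le m.$$
Then $G(0)=0$, and $G(1)$ is the average of $\hat\beta_{\{j\}}$ over the $Nk$ leaves below $U$. On the type 1 row with active leaf $j$, the fitted value is $\hat\mu+\hat\beta_{\{j\}}$ and the true value is one. By (a) and (9),
$$G(1)\ge1-\sqrt{6\epsilon}-|\hat\mu|\ge1/2.\tag{12}$$

We have $\hat\pi_t(S)\le\|z_S\|^2/n_t$. Together with (a), (b) and $\|z_S\|\ge1$, this gives
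$$\sqrt{\pi_t(S)}\le2\|z_S\|\sqrt{\frac k{n_t}}\le\frac{5k\|z_S\|}{\sqrt M},\qquad|\hat\pi_t(S)-\pi_t(S)|\le\frac{3k\|z_S\|}{n_t}\le\frac{18k^2\|z_S\|}M.\tag{13}$$

All rows of type 2 have the same active internal nodes, whatever the value of $t$. Hence every column outside $\mathcal S_U$ is constant on these rows. The average fitted value on the type 2 rows with value $t$ is therefore
$$c+\sum_{S\in\mathcal S_U}\hat\beta_S\,\hat\pi_t(S),$$
where $c$ does not depend on $t$. By (9), this average is within $\sqrt{6k\epsilon}$ of one. By (11) and (13), it is within $324k^2\sqrt\epsilon$ of $c+NG(t)$. Consequently,
$$|G(t)-G(1)|\le650k^2\sqrt\epsilon/N,\qquad1\le t\le m.$$
By (12), the function $\varphi=1-G/G(1)$ is feasible for $W_{k,m}(e^{-L})$, where $e^{-L}=1300k^2\sqrt\epsilon/N$.

#### Step 4: the approximation is too cheap

The coefficient of $\binom tj$ in $G$ is $\{N\binom kj\}^{-1}\sum_{S\in\mathcal S_U,\,|S|=j}\hat\beta_S$. From (11)–(13),
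$$\|\varphi\|_{k,m}\le1+\frac2N\sum_{S\in\mathcal S_U}|\hat\beta_S|\sqrt{\pi_m(S)}\le1+180k\sqrt{\epsilon M}\le7k\sqrt M.$$

Since $N=p_0k^{-2}(m/k)^{h-2}$, we have $2L=\Lambda-8\log k+O(h)$. Also, $h\le\Lambda/(2\log k)\ll\Lambda$ and $\Lambda-8\log k\ge\Lambda/9$. Thus $2L\sim\Lambda-8\log k$, and $1\ll L\ll k$. Theorem 3.5 now gives
$$\log M\ge2\log W_{k,m}(e^{-L})-2\log(7k)=(1-o(1))\,\kappa(\rho)\sqrt{m(\Lambda-8\log k)}.$$
This contradicts the hypothesis on $M$. None of the estimates depends on the tuning, so (9) fails for all tunings on the good event. $\square$

### A.4 Proof of Theorem 3.2

The map $\gamma\mapsto\beta$ is onto, so (2) is a weighted lasso when all $\lambda_g=0$. We first record its usual slow-rate inequality. Let $\Pi$ be the centering projection. Since $|\mathcal S|\le p_02^k$, Gaussian tail bounds show that, with probability at least $1-3e^{-k}$,
$$n\bar\xi^{\,2}\le2k,\qquad|\langle\Pi\xi,z_S\rangle|\le\lambda_0\|z_S\|\quad\text{for all }S\in\mathcal S.$$
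Let $f=\mu\mathbf 1+X\beta$ be arbitrary. Minimizing over the intercept and comparing objectives gives
$$\tfrac12\|\Pi(\hat f-f^*)\|^2\le\tfrac12\|\Pi(f-f^*)\|^2+\langle\Pi\xi,X(\hat\beta-\beta)\rangle+\lambda_0\{\Omega_1(\beta)-\Omega_1(\hat\beta)\}.$$
The mean of $\hat f-f^*$ is $\bar\xi$. On the event above, therefore,
$$\|\hat f-f^*\|^2\le2k+\|f-f^*\|^2+4\lambda_0\Omega_1(\beta).\tag{14}$$

We now construct $f$. Put $\delta=\sqrt\epsilon/(8p_0)$, and let $\varphi$ attain $W=W_{k,m}(\delta)\ge1$. Let $t_v\le m$ be the number of active children of an internal node $v$. Then $z_v=1-\varphi(t_v)+e_v$, with $|e_v|\le\delta$ in every row. Writing $\theta=1-\varphi(1)$, this reads
$$z_v=\theta\sum_{v'\in C(v)}z_{v'}-\sum_{S\subseteq C(v),\ 2\le|S|\le m}c_{|S|}z_S+e_v.\tag{15}$$
Each row has at most $\binom mj$ active subsets of $C(v)$ of size $j$. By the Cauchy–Schwarz inequality,
$$\sum_{S\subseteq C(v),\ |S|=j}\|z_S\|\le\sqrt{n\binom kj\binom mj}.$$
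So the second sum in (15) contributes at most $\sqrt n\,W$ to $\Omega_1$.

Apply (15) recursively, starting at any node $u$. Each internal node is expanded at most once, and there are fewer than $p_0$ of them. Every multiplier is a power of $\theta$ bounded by $(1+\delta)^{p_0}\le e$. Thus $z_u$ is within $ep_0\delta$, in every row, of a combination of columns of $X$ with $\Omega_1\le ep_0\sqrt n\,(1+W)$.

Do this for each term $b_uz_u$ of $f^*$, and keep the terms $b_Sz_S$ as they are. The resulting $f$ satisfies
$$\|f-f^*\|^2\le n(2ep_0\delta)^2\le n\epsilon/2,\qquad\Omega_1(\beta)\le11p_0\sqrt n\,W.$$
By (14),
$$\frac1n\|\hat f-f^*\|^2\le\frac\epsilon2+\frac{2k}n+\frac{44\lambda_0p_0W}{\sqrt n}.$$
Since $p_0\ge k$, the right side is at most $\epsilon$ once $\log n\ge2\log W+O(\Lambda)$. Finally, $2\log(1/\delta)=\Lambda+O(1)$, so Theorem 3.5 gives $2\log W\sim\kappa(\rho)\sqrt{m\Lambda}\gg\Lambda$. $\square$

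### A.5 Proof of Corollary 3.3

The upper bound is Theorem 3.2. For the lower bound, apply Theorem 3.1 with $q=1/2$, accuracy $3\epsilon$, and the largest permitted $n$. The permitted range is nonempty because $\Lambda\ll\sqrt{m\Lambda}$. By averaging, some fixed design has oracle-tuned error at least $3\epsilon/2$ with probability greater than $1/2$. Thus $\mathcal R_n>\epsilon$. Now let $\eta\downarrow0$. $\square$

### A.6 Proof of Corollary 3.4

Fix $\eta\in(0,1)$, and define $\epsilon_\pm$ by
$$\log(1/\epsilon_\pm)=(1\pm\eta)\frac{(\log n)^2}{\kappa(\rho)^2m}.$$
The corresponding values $\Lambda_\pm$ satisfy
$$\log k\ll\Lambda_\pm\ll\log n\ll k,\qquad\kappa(\rho)\sqrt{m\Lambda_\pm}\sim\sqrt{1\pm\eta}\,\log n.$$
Theorem 3.2 gives $\mathcal R_n\le\epsilon_-$. Theorem 3.1 with $q=1/2$ gives $\mathcal R_n\ge\epsilon_+/2$. Letting $\eta\downarrow0$ proves the first claim.

If the second claim failed, then $\max(\log C_k,0)\ll k$ along a subsequence. Along it, choose $n$ with
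$$\max\{\log C_k,\sqrt{k\log k}\}\ll\log n\ll k.$$
Then $\mathcal R_n\le n^{-c+o(1)}$, which contradicts $\mathcal R_n=n^{-o(1)}$. $\square$
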